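\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\title{The Price of a Small KL-Gap in Capacity Upper Bounds for the Discrete-Time Poisson Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\err}{err}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\maketitle

\begin{abstract}
Cheraghchi and Ribeiro bound the capacity of the discrete-time Poisson channel with dark current $\lambda$ and average power $\mu$ by convex duality, choosing the dual distribution so that its slack, the KL-gap, is small. We determine, as $\eps\to0$, the best bound given by any distribution whose KL-gap is at most $\eps$ at every input. Let $L=\ln(1/\eps)$. If $L/\lambda$ stays below a constant smaller than $\pi^2/2$, the best bound equals, up to $o(1)$ and uniformly in $\mu$, the capacity of a better channel: the dark current drops to $(\sqrt\lambda-\sqrt{2L}/\pi)^2$, and the difference is added to the sender's power. If $L/\lambda$ stays above a constant larger than $\pi^2/2$, with $\lambda$ bounded away from $0$ and $\mu\le1/\eps$, the best bound is at least a power of $1/\eps$, and we find its logarithm up to a factor $1+o(1)$. In particular, for $\lambda\to\infty$ and $\mu=o(\lambda)$, the Cheraghchi--Ribeiro bound can be lowered by about $0.675$ nats without increasing its maximum KL-gap, and by no more.
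\end{abstract}

\section{Introduction}

The discrete-time Poisson (DTP) channel models an optical link with a photon-counting receiver~\cite{Sha90}. The sender picks an intensity $x\ge0$, and the receiver sees a sample $Y_x$ from $\Poi_{\lambda+x}$, where
\[
\Poi_z(y)=e^{-z}\frac{z^y}{y!},\qquad y=0,1,2,\dots
\]
The \emph{dark current} $\lambda$ accounts for counts that do not come from the sender. Under an average-power constraint $\mu$, the capacity is
\[
C(\lambda,\mu)=\sup_{X\ge0,\ \E[X]\le\mu}I(X;Y_X).
\]

No formula for $C(\lambda,\mu)$ is known, and upper bounds usually come from convex duality. One exhibits a distribution $Y$ on $\N$ and constants $a\ge0$, $b\in\R$ such that the \emph{KL-gap}
\begin{equation}\label{eq:gap}
\Delta(z)=az+b-\KL(\Poi_z\|Y)
\end{equation}
is non-negative for $z\ge\lambda$, and concludes that $C(\lambda,\mu)\le a(\lambda+\mu)+b$. Cheraghchi and Ribeiro~\cite{CR21} design $Y$ with the aim of making $\Delta$ as small as possible. Their modified digamma distribution has $\Delta\le e^{-\lambda}$ on $[\lambda,\infty)$, and it improves on earlier bounds unless $\mu$ is small relative to $\lambda$.

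This leaves two questions. Would a still smaller KL-gap give a better bound? And is the weakness at small $\mu$ due to the particular distribution, or to the aim itself? To make them precise, call $(Y,a,b)$ an \emph{$\eps$-certificate} if $a\ge0$ and $0\le\Delta(z)\le\eps$ for all $z\ge\lambda$, and let
\[
U(\lambda,\mu,\eps)=\inf\{a(\lambda+\mu)+b:\ (Y,a,b)\text{ is an $\eps$-certificate}\}.
\]

\paragraph{Our contributions.}
We prove lower bounds on $U$ as $\eps\to0$ and construct certificates that match them. Write $L=\ln(1/\eps)$. When $L\le c\lambda$ for a constant $c<\pi^2/2$, an $\eps$-certificate cannot distinguish the dark current $\lambda$ from the smaller value $(\sqrt\lambda-\sqrt{2L}/\pi)^2$, and up to $o(1)$ this is its only loss (Theorem~\ref{thm:main}). In this range, $\eps$-certificates are asymptotically tight if and only if $\mu/\sqrt{\lambda L}\to\infty$. The constant $\pi^2/2$ is a true threshold, beyond which $U$ blows up (Theorem~\ref{thm:blowup}). For example, for fixed $\lambda>0$ and $\mu$ we get $U=\exp((1+o(1))L^2/(8\lambda))$.

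\subsection{Previous work}

\paragraph{Capacity bounds.}
The high-power regime was studied by Brady and Verd\'u~\cite{BV90}, Martinez~\cite{Mar07}, and Lapidoth and Moser~\cite{LM09}, and the low-power regime by Lapidoth et al.~\cite{LSVW11} and Wang and Wornell~\cite{WW14}. Recently, Fan et al.~\cite{FZGCW26} expanded the capacity to all algebraic orders under a large peak constraint with fixed dark current.

\paragraph{The KL-gap.}
Cheraghchi~\cite{Che19} introduced the digamma distribution, which was applied to the DTP channel in~\cite{CR19a}. Its KL-gap is $zE_1(z)$, where $E_1(z)=\int_1^\infty e^{-zt}\,dt/t$. Minimizing the KL-gap is proposed as a design goal in~\cite{CR19b}, where zero-gap distributions give very sharp bounds for sticky channels. In~\cite{CR21}, the mass of the digamma distribution at $0$ is changed so that the gap becomes
\begin{equation}\label{eq:CRgap}
\Delta_\lambda(z)=zE_1(z)-\lambda e^{\lambda-z}E_1(\lambda).
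\end{equation}
To our knowledge, the best bound compatible with a prescribed gap has not been studied.

\paragraph{Related techniques.}
Making the gap small requires an almost unbiased estimator of $z\ln z$ from a sample of $\Poi_z$, a problem familiar from entropy estimation~\cite{Gra03,Sch04,WY16}. For instance, Grassberger's estimator~\cite{Gra03} translates into a KL-gap of $zE_1(2z)$. Our lower bounds are instances of stable analytic continuation; see~\cite{DT16,BDM18} for other results of this kind. We borrow three classical devices: the quenching functions of Carleman, Goluzin and Krylov~\cite{Aiz93}, coherent states~\cite{Gla63}, and the construction of an entire function by rounding a continuous distribution of zeros~\cite[Chapter~X]{Koo92}.

\subsection{Notation}
Information is measured in nats, $H$ is Shannon entropy, and $h$ is differential entropy. We write $t_+=\max(t,0)$ and $\sinc t=(\sin t)/t$. The total variation of a measure $\nu$ is $\|\nu\|$. The Poisson transform of $f:\N\to\R$ is $\cP f(z)=e^{-z}\sum_yf(y)z^y/y!$, where $z$ may be complex. We often use the identity $|z|-\re z=2(\im u)^2$ for $z=u^2$.

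The proofs involve a small constant $\delta\in(0,1/10)$, which is sent to $0$ at the end. Asymptotic notation may depend on $\delta$ and on the constants $c,\lambda_0$ in the theorems, but not on $\lambda$ or $\mu$. Constants in $O(\delta)$ do not depend on $\delta$.

\subsection{Organization}
Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:comp} uses them to compare $U$ with the capacity and with the bound of~\cite{CR21}.

\section{The main result}\label{sec:main}

For $0\le r<\sqrt m$, define
\begin{equation}\label{eq:J}
J(r,m)=\min_{a>0}\left[am+\ln\left(\sqrt{\frac{2}{\pi e}}\int_r^\infty e^{-au^2}du\right)\right].
\end{equation}
In particular, $J(0,m)=\frac12\ln m$.

\begin{thm}\label{thm:main}
Fix $0<c<\pi^2/2$. Suppose that $L=\ln(1/\eps)\le c\lambda$ and $\mu\ge0$, and let
\[
\lambda_\eps=\left(\sqrt\lambda-\frac{\sqrt{2L}}{\pi}\right)^2.
\]
Then, as $\eps\to0$, uniformly in $\lambda$ and $\mu$,
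\[
U(\lambda,\mu,\eps)=C(\lambda_\eps,\ \mu+\lambda-\lambda_\eps)+o(1)=J\big(\sqrt{\lambda_\eps},\ \lambda+\mu\big)+o(1).
\]
\end{thm}

The effective dark current $\lambda_\eps$ reaches $0$ at $L=\pi^2\lambda/2$. To describe what happens afterwards, define $\Phi$ parametrically by
\[
\Lambda(\theta)=\frac{\pi(\theta+\sin\theta\cos\theta)}{\sin^2\theta},\qquad
\Phi(\Lambda(\theta))=\frac{\pi^2}{2\sin^2\theta}-\Lambda(\theta),\qquad 0<\theta<\frac\pi2.
\]
Since $\Lambda'(\theta)=-2\pi\theta\cos\theta/\sin^3\theta$, the function $\Lambda$ decreases from $\infty$ to $\pi^2/2$, and $\Phi'(\Lambda(\theta))=\pi/(2\theta)-1$. Thus $\Phi$ increases from $0$ to $\infty$ on $(\pi^2/2,\infty)$, with $\Phi(t)\sim t^2/8$ and $\Phi'(t)\sim t/4$ as $t\to\infty$.

\begin{thm}\label{thm:blowup}
Fix $c>\pi^2/2$ and $\lambda_0>0$. Suppose that $\lambda\ge\lambda_0$, $L=\ln(1/\eps)\ge c\lambda$ and $0\le\mu\le1/\eps$. Then, as $\eps\to0$, uniformly in $\lambda$ and $\mu$,
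\[
\ln U(\lambda,\mu,\eps)=(1+o(1))\,\lambda\,\Phi(L/\lambda).
\]
\end{thm}

\begin{remark}
The lower bounds assume nothing about the form of $Y$. They do require the gap to be small on all of $[\lambda,\infty)$, so they place no limit on duality with an unrestricted gap. The hypothesis of Theorem~\ref{thm:main} forces $\lambda\to\infty$, while Theorem~\ref{thm:blowup} includes fixed $\lambda$. We do not determine $U$ in the window $L/\lambda\to\pi^2/2$.
\end{remark}

The link between $U$ and the capacity is the duality bound mentioned above.

\begin{lem}[\cite{Che19,CR19a}]\label{lem:dual}
If $a\ge0$ and $\Delta\ge0$ on $[\lambda,\infty)$, then $C(\lambda,\mu)\le a(\lambda+\mu)+b$. Hence $C(\lambda,\mu)\le U(\lambda,\mu,\eps)$ for every $\eps>0$.
\end{lem}

The lower bound in Theorem~\ref{thm:main} rests on one observation. An $\eps$-certificate controls $\Delta$ from both sides, so it may be integrated against \emph{signed} input distributions of total variation $o(1/\eps)$. Section~\ref{sec:sim} shows that such inputs can imitate intensities almost down to $\lambda_\eps$. For the upper bound, Sections~\ref{sec:corr} and~\ref{sec:ker} suppress the digamma distribution below roughly $\lambda_\eps$, in a way that is nearly invisible on $[\lambda,\infty)$.

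\subsection{Two auxiliary functions}

We start with the properties of $J$.

\begin{lem}\label{lem:J}
Let $0\le r\le r'<\sqrt{m'}\le\sqrt m$.
\begin{enumerate}
\item[(i)] $J(r,m)+\frac12\ln(\pi e/2)$ is the maximum of $h(V)$ over all $V\ge r$ with $\E[V^2]\le m$. The minimum in~\eqref{eq:J} is attained at some $a\le1/(m-r^2)$.
\item[(ii)] $0\le J(r,m)-J(r',m')\le\ln\dfrac{\sqrt m-r}{\sqrt{m'}-r'}$.
\item[(iii)] $J(r,m)-J(r',m)\ge\dfrac{r'-r}{4(\sqrt m-r)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $V$ have density proportional to $e^{-au^2}$ on $[r,\infty)$, with $a$ chosen so that $\E[V^2]=m$. By Gibbs' inequality, $V$ attains the maximum in (i) and $a$ attains the minimum in~\eqref{eq:J}. Integration by parts gives $m-r^2=\E[1+r^2/V^2]/(2a)\le1/a$.

The first inequality in (ii) follows from (i). For the second, let $t=(\sqrt{m'}-r')/(\sqrt m-r)\le1$. The variable $tV+(r'-tr)$ is at least $r'$, has entropy $h(V)+\ln t$, and has second moment at most $m'$ by Minkowski's inequality.

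For (iii), Markov's inequality gives $\Pr[V-r\le2(\sqrt m-r)]\ge1/2$. The density of $V$ is decreasing, so $\Pr[V<r']\ge(r'-r)/(4(\sqrt m-r))$. Using the same $a$ in~\eqref{eq:J} for $r'$ gives $J(r',m)\le J(r,m)+\ln\Pr[V\ge r']$, and (iii) follows.
\end{proof}

If $V$ attains the maximum in (i) and $W$ is any $\N$-valued random variable, then
\begin{equation}\label{eq:info}
I(V;W)\ge h(V)-h(V-\sqrt W)\ge J(r,m)-\tfrac12\ln\big(4\,\E[(\sqrt W-V)^2]\big).
\end{equation}
Let $\err(z)=\E_{y\sim\Poi_z}[(\sqrt y-\sqrt z)^2]$. The integrand equals $\frac{(y-z)^2}{z}(1+\sqrt{y/z})^{-2}$. Hence $\err(z)\le1$, and $\err(z)\to1/4$ as $z\to\infty$ by uniform integrability. Applying~\eqref{eq:info} to the input $V^2-r^2$ shows that, uniformly in $m$,
\begin{equation}\label{eq:Clower}
C(r^2,m-r^2)\ge J(r,m)-o(1)\qquad\text{as }r\to\infty.
\end{equation}

The second function, which is the source of the constant $\pi$ in our results, is
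\[
\varphi(s)=s\arctan(1/s)=\int_0^1\frac{s^2\,dt}{s^2+t^2},\qquad \re s>0.
\]
On $(0,\infty)$ it increases from $0$ to $1$ and satisfies $\varphi(p)\le\pi p/2$. It extends continuously to the imaginary axis and to $\infty$, except for logarithmic singularities at $\pm i$, with
\begin{equation}\label{eq:phi}
\varphi(it)=\begin{cases}t\artanh t+i\pi t/2,&|t|<1,\\ t\artanh(1/t)>1,&|t|>1.\end{cases}
\end{equation}
Consequently $\varphi$ and its powers are the Poisson integrals of their boundary values. In particular, $\re\varphi>0$ and $|\im\varphi|\le\pi/2$ throughout the half-plane. We write
\[
\omega_p(dt)=\frac{p\,dt}{\pi(p^2+t^2)}
\]
for harmonic measure on the imaginary axis as seen from $p>0$.

\subsection{Imitating intensities below the dark current}\label{sec:sim}

A signed input is useful only if its output is a genuine probability distribution. We ensure this by making the output a squared modulus.

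\begin{lem}\label{lem:sim}
Let $1\le D\le\sqrt\lambda-1$ and $N=\pi^2D^2/4$. For every $x\ge\sqrt\lambda-(1-2\delta)D$ there is a signed measure $\nu_x$ on $[\lambda,\infty)$, with finite absolute moments, such that $W_x=\int\Poi_z\,\nu_x(dz)$ is a probability distribution and:
\begin{enumerate}
\item[(a)] $\|\nu_x\|\le4e^{2N}N^{12/\delta}$;
\item[(b)] the mean of $W_x$ is at most $(x+1)^2$;
\item[(c)] $\left|\int\KL(\Poi_z\|\Poi_{x^2})\,\nu_x(dz)\right|=O(1/N)$;
\item[(d)] $\KL(W_x\|\Poi_{x^2})=O(1/N)$ and $\E_{y\sim W_x}[(\sqrt y-x)^2]\le\err(x^2)+O(1/N)$.
\end{enumerate}
\end{lem}
\begin{proof}
For $x\ge\sqrt\lambda$, take the point mass at $x^2$. Otherwise, let
\[
\alpha(s)=\sqrt\lambda-D+D\varphi(s),\qquad \eta=N^{-3}<1/15.
\]
Then $x=\alpha(p)$ for a unique $p\ge\delta$. The values of $\alpha$ lie in the half-strip $\re\alpha\ge1$, $|\im\alpha|\le\sqrt N$. By~\eqref{eq:phi}, we have $\alpha(it)\in[\sqrt\lambda,\infty)$ for $|t|>1$, and $(\im\alpha(it))^2=Nt^2$ for $|t|<1$.

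In this proof, $\E$ refers to $\alpha=\alpha(it)$ with $t\sim\omega_p$. Put $\xi=\alpha-x$. The Poisson formula gives $\E[\xi^2]=\E[\xi^4]=0$. Taking real parts yields $\E(\re\xi)^2=\E(\im\xi)^2\le N$ and $\E(\re\xi)^4\le6\,\E[(\re\xi)^2(\im\xi)^2]\le6N^2$. Thus
\begin{equation}\label{eq:mom}
\E|\xi|^2\le2N,\qquad\E|\xi|^4\le9N^2.
\end{equation}

Let $Q$ be the bounded outer function on $\re s>0$ whose boundary modulus is $\eta e^{-Nt^2}$ for $|t|<1$ and a constant $Q_0$ for $|t|>1$. Choose $Q_0$ so that $\int\ln|Q(it)|\,\omega_p(dt)=0$, and normalize so that $Q(p)=1$. Explicitly,
\[
\arctan(p)\ln Q_0=\arctan(1/p)\ln(1/\eta)+N\int_0^1\frac{pt^2\,dt}{p^2+t^2}.
\]
The integral is at most $p/(1+p^2)\le\arctan p$, and $\arctan p\ge\pi\delta/4$. Hence $Q_0\le e^N\eta^{-2/\delta}$. Let $\chi$ be the image of $Q(it)\mathbf 1_{|t|>1}\,\omega_p(dt)$ under $t\mapsto\alpha(it)$. It is a complex measure on $[\sqrt\lambda,\infty)$ with finite absolute moments and $\|\chi\|\le Q_0$.

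The coherent states $e_\alpha(y)=e^{-\alpha^2/2}\alpha^y/\sqrt{y!}$ satisfy
\begin{equation}\label{eq:coh}
|e_\alpha(y)|=e^{(\im\alpha)^2}\sqrt{\Poi_{|\alpha|^2}(y)},\qquad
e_\alpha(y)e_\beta(y)=e^{-(\alpha-\beta)^2/2}\,\Poi_{\alpha\beta}(y),
\end{equation}
the latter for $\alpha,\beta>0$. For $F$ analytic on $\re\alpha>0$ and of polynomial growth on the half-strip, define $S_F=\int F(\alpha)e_\alpha\,\chi(d\alpha)\in\ell^2(\N)$. Apply the Poisson formula at $p$ to the bounded analytic function $Q(s)F(\alpha(s))e_{\alpha(s)}(y)$. The part $|t|>1$ contributes $S_F(y)$. On $|t|<1$ we have $|Q|e^{(\im\alpha)^2}=\eta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:carleman}
|S_F(y)-F(x)e_x(y)|\le\eta\,\big(\E|F(\alpha)|^2\big)^{1/2}\sqrt{W^*(y)},\qquad W^*=\E[\Poi_{|\alpha|^2}].
\end{equation}
Since $W^*$ is a probability distribution, it follows that $\|S_F-F(x)e_x\|\le\eta(\E|F(\alpha)|^2)^{1/2}$. In particular, $1-\eta\le\|S_1\|\le1+\eta$.

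Let $\nu_x$ be the image of $\|S_1\|^{-2}e^{-(\alpha-\beta)^2/2}\chi(d\alpha)\overline\chi(d\beta)$ under $(\alpha,\beta)\mapsto\alpha\beta$. It is supported in $[\lambda,\infty)$, and it is real by the symmetry between $\alpha$ and $\beta$. By~\eqref{eq:coh},
\[
W_x(y)=|S_1(y)|^2/\|S_1\|^2,
\]
which is a probability distribution. Moreover $\|\nu_x\|\le4Q_0^2$, proving (a).

Write $S_{\rm id}$ and $S_\xi$ for the choices $F(\alpha)=\alpha$ and $F(\alpha)=\alpha-x$. Then $S_{\rm id}=xS_1+S_\xi$ and $\|S_\xi\|\le\eta\sqrt{2N}\le\|S_1\|$. Since $\sqrt y\,e_\alpha(y)=\alpha e_\alpha(y-1)$, the mean of $W_x$ is $\|S_{\rm id}\|^2/\|S_1\|^2$, proving (b).

For (c), let
\[
\ell(\alpha)=\alpha\ln(\alpha/x)-\alpha+x=(\alpha-x)^2\int_0^1\frac{(1-t)\,dt}{(1-t)x+t\alpha}.
\]
Then $\ell(x)=0$ and $|\ell(\alpha)|\le|\alpha-x|^2/x$, so $\|S_\ell\|\le3\eta N/x$. For $\alpha,\beta>0$,
\[
\KL(\Poi_{\alpha\beta}\|\Poi_{x^2})=\beta\ell(\alpha)+\alpha\ell(\beta)+(\alpha-x)(\beta-x),\qquad
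\langle e_\alpha,e_\beta\rangle=e^{-(\alpha-\beta)^2/2}.
\]
The integral in (c) therefore equals $(2\re\langle S_\ell,S_{\rm id}\rangle+\|S_\xi\|^2)/\|S_1\|^2$. This is $O(\eta N)$, because $\|S_{\rm id}\|=O(x)$.

Finally, \eqref{eq:carleman} with $F=1$ gives $W_x\le\kappa\overline W$, where
\[
\kappa=\Big(\frac{1+\eta}{1-\eta}\Big)^2,\qquad\overline W=\frac{\Poi_{x^2}+\eta W^*}{1+\eta}.
\]
The function $\ln((1+\eta)\overline W/\Poi_{x^2})$ is non-negative. Using this and then convexity,
\[
\KL(W_x\|\Poi_{x^2})\le\ln\kappa+\kappa\ln(1+\eta)+\kappa\KL(\overline W\|\Poi_{x^2})
\le O(\eta)+\kappa\eta\,\E\,\KL(\Poi_{|\alpha|^2}\|\Poi_{x^2}).
\]
The last divergence is at most $(|\alpha|^2-x^2)^2/x^2\le|\xi|^2(2+|\xi|)^2$, whose mean is $O(N^2)$ by~\eqref{eq:mom}. This proves the first part of (d). The second follows from $W_x\le\kappa\overline W$ and $\E_{y\sim W^*}[(\sqrt y-x)^2]\le2+2\E|\xi|^2=O(N)$.
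\end{proof}

\subsection{Correcting the digamma distribution}\label{sec:corr}

Let $\psi$ be the digamma function, let $g(y)=y\psi(y)$ with $g(0)=0$, and let $w_y=e^{g(y)-y}/y!$. From $\psi(y)\le\ln y-1/(2y)$ and Stirling's formula, $w_y\le(2\pi ey)^{-1/2}$ for $y\ge1$. We use the identity $\cP g(z)=z\ln z+zE_1(z)$ from~\cite{Che19,CR19a}.

Given $a>0$ and a bounded correction $f:\N\to\R$, put
\[
Y(y)=w_ye^{f(y)-ay}/Z,\qquad Z=\sum_{y}w_ye^{f(y)-ay}.
\]
The digamma distribution has $f=0$, and the distribution of~\cite{CR21} has $f$ supported at $0$. The identity above gives $\KL(\Poi_z\|Y)=\ln Z+az-zE_1(z)-\cP f(z)$. Taking $b=\ln Z+\eps/2$, we obtain
\begin{equation}\label{eq:cert}
\sup_{z\ge\lambda}|zE_1(z)+\cP f(z)|\le\frac\eps2
\quad\Longrightarrow\quad
U(\lambda,\mu,\eps)\le a(\lambda+\mu)+\ln Z+\frac\eps2.
\end{equation}
We will design $\cP f$ first and recover $f$ as follows.

\begin{lem}\label{lem:inv}
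Let $F$ be entire and real on $\R$, and let $f(y)$ be the $y$-th derivative of $e^zF(z)$ at $0$, so that $\cP f=F$. If $|F(u^2)|\le Ae^{(2-\delta/2)(\im u)^2}$ whenever $|u|^2=y$, then $|f(y)|=O(A)$.
\end{lem}
\begin{proof}
The case $y=0$ is immediate. For $y\ge1$, Cauchy's formula on the circle $z=ye^{it}$ gives
\[
|f(y)|\le A\,\frac{y!\,e^y}{y^y}\cdot\frac1{2\pi}\int_{-\pi}^\pi e^{-\delta y(1-\cos t)/4}dt=A\cdot O(\sqrt y)\cdot O(1/\sqrt y).\qedhere
\]
\end{proof}

Call $K$ an \emph{$(A,R,\eps')$-kernel} if it is even, entire, real on $\R$, and satisfies
\[
|K(x+iv)|\le\frac{Ae^{(2-\delta)v^2}}{(1+|x|)^4}\quad(x,v\in\R),\qquad
|K(x)|\le\frac{\eps'}{(1+|x|)^4}\quad(x\in\R,\ |x|\ge R).
\]
A kernel yields two corrections. One cancels the digamma gap, and the other suppresses small outputs.

\begin{lem}\label{lem:corr}
Let $K$ be an $(A,R,\eps')$-kernel with $A\ge1$ and $R>0$.
\begin{enumerate}
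\item[(a)] If $K(0)=1$, there is $f_1$ with $|f_1(y)|=O(A/(1+y))$ and $|zE_1(z)+\cP f_1(z)|\le\eps'$ for $z\ge R^2$.
\item[(b)] If $\int_\R K=1$ and $r>0$, there is $f_2$ with $f_2(y)=-(r-\sqrt y)_++O(A)$, uniformly in $r$, and $|\cP f_2(z)|\le\eps'$ for $z\ge(r+R)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Define an entire function $G$ by $G(u^2)=K(u)$, and let $G_0(z)=(1-z)e^{-z}$. For $z>0$ set
\[
F(z)=\int_z^\infty(1-z/\zeta)\,(G_0-G)(\zeta)\,d\zeta.
\]
Since $G(0)=G_0(0)$, the function $F''=(G_0-G)/z$ is entire, and hence so is $F$. Since $(zE_1(z))''=-G_0(z)/z$, for $z\ge R^2$ we have
\[
|zE_1(z)+F(z)|=\left|\int_z^\infty(1-z/\zeta)G(\zeta)\,d\zeta\right|\le\eps'\int_0^\infty\frac{2u\,du}{(1+u)^4}\le\eps'.
\]
For $u=x+iv$ with $x\ge0$, analytic continuation gives
\[
F(u^2)=\int_0^\infty\Big(1-\frac{u^2}{(u+t)^2}\Big)(G_0-G)\big((u+t)^2\big)\,2(u+t)\,dt.
\]
Here $|u|\le|u+t|$, and $G_0(u^2)$ obeys the first kernel bound with constant $O(1)$. Therefore
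\[
|F(u^2)|=O(A)\,\frac{(1+|v|)e^{(2-\delta)v^2}}{(1+x)^2}=O(A)\,\frac{e^{(2-\delta/2)v^2}}{1+|u|^2},
\]
and Lemma~\ref{lem:inv} provides $f_1$.

(b) The function $k(t)=-(r-|t|)_+$ is even and $1$-Lipschitz. Define an entire function $F$ by $F(u^2)=\int_\R k(t)K(u-t)\,dt$, and let $\cP f_2=F$. For real $u\ge r+R$, the integrand vanishes unless $u-t\ge R$, and $|k(t)|\le|u-t|$. Thus $|F(u^2)|\le\eps'\int_0^\infty t(1+t)^{-4}dt\le\eps'$.

Now let $u=x+iv$ with $x\ge0$ and $|u|^2=y$. Shifting the contour gives $\int K(u-t)\,dt=1$, and $|k(t)-k(\sqrt y)|\le|t-x|+|v|$. Hence $|F(u^2)-k(\sqrt y)|=O(A)(1+|v|)e^{(2-\delta)v^2}$. Since $\cP$ fixes constants, Lemma~\ref{lem:inv} applied to $F-k(\sqrt y)$ gives $f_2(y)-k(\sqrt y)=O(A)$.
\end{proof}

\subsection{Constructing kernels}\label{sec:ker}

We obtain kernels by truncating Fourier integrals.

\begin{lem}\label{lem:PW}
Let $\Gamma$ be an even entire function of exponential type at most $R$, real and integrable on $\R$. Suppose that $|\Gamma(t)|\le Ae^{-(1+\delta)t^2/8}$ on $[-\sigma,\sigma]$ and that $\int_{|t|>\sigma}|\Gamma|\le\eps'$. Then
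\[
K(u)=\sinc^4(u)\int_{-\sigma}^\sigma\Gamma(t)e^{itu}dt
\]
is an $(O(A),R,O(\eps'))$-kernel.
\end{lem}
\begin{proof}
At $u=x+iv$, the integral is $O(A)e^{2v^2/(1+\delta)}$ and $|\sinc^4u|=O(e^{4|v|}(1+|x|)^{-4})$. This gives the first bound, because $2/(1+\delta)<2-\delta$. For real $|u|\ge R$, the integral over all of $\R$ vanishes by the Paley--Wiener theorem, which gives the second.
\end{proof}

So we need functions of small exponential type that decay like a Gaussian over a long range.

\begin{lem}\label{lem:M}
For every $\rho>0$ there are $0<t_1<t_2<\cdots$ such that $M(\zeta)=\prod_j(1-\zeta^2/t_j^2)$ has exponential type at most $\rho/(2\pi)$ and:
\begin{enumerate}
\item[(i)] $|M(t)|\le e(1+\rho)^3(1+|t|)\,e^{-\min(t^2,\rho^2)/8}$ for $t\in\R$;
\item[(ii)] $\sum_jt_j^{-2}\le1/8$, and as $\rho\to\infty$ this sum tends to $1/8$ and $t_1\sim(6\pi^2\rho)^{1/3}$;
\item[(iii)] if $\tau=\rho\cot\theta$ with $0<\theta<\pi/2$, then $\ln M(i\tau)\ge\big(\frac{\rho}{2\pi}\big)^2\Lambda(\theta)-\frac{\rho^2}8-\ln\big(1+\frac{\tau^2}8\big)$.
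\end{enumerate}
\end{lem}
\begin{proof}
Let $n(t)=\frac{\rho}{2\pi^2}\int_0^t\re\varphi(it'/\rho)\,dt'$, and define $t_j$ by $n(t_j)=j$. For $\re s>0$, put $\Psi(s)=\int_0^\infty\ln(1+s^2/t^2)\,dn(t)$. For real $s$, the Poisson formula gives $\Psi'(s)=\frac\rho{2\pi}\varphi(s/\rho)$. Integrating and continuing analytically,
\begin{equation}\label{eq:Psi}
\Psi(s)=\frac{(s^2+\rho^2)\arctan(\rho/s)+\rho s}{4\pi}-\frac{\rho^2}8.
\end{equation}
Thus $\re\Psi(s)-\frac\rho{2\pi}\re s$ is bounded and harmonic, with boundary values $q(t)=-\min(t^2,\rho^2)/8$. We have $|q(t)-q(x)|\le\min(\rho|t-x|/4,\rho^2/8)\le(\rho^3|t-x|/32)^{1/2}$ and $\int|t|^{1/2}\omega_v(dt)=\sqrt{2v}$. So for $v>0$,
\begin{equation}\label{eq:Psibound}
\re\Psi(v-ix)\le\frac{\rho v}{2\pi}+\min\Big(0,\ q(x)+\frac{\sqrt{\rho^3v}}4\Big).
\end{equation}

Fix $\zeta=x+iv$ with $v>0$, and let $k(t)=\ln|1-\zeta^2/t^2|$. Integration by parts gives
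\[
\ln|M(\zeta)|=\int k\,d\lfloor n\rfloor=\re\Psi(v-ix)+\int_0^\infty(n-\lfloor n\rfloor)\,k'\,dt.
\]
Since $|1-\zeta^2/t^2|$ is convex in $1/t^2$, the function $k$ first decreases and then possibly increases, with limit $0$. The last integral is therefore at most $-\inf k$. Now $\inf e^{k}$ equals $1$ if $|x|\le v$, and equals $2|x|v/(x^2+v^2)\ge v/|x|$ otherwise. Hence
\[
|M(x+iv)|\le\max(1,|x|/v)\,e^{\re\Psi(v-ix)}.
\]
Also, $|M(x+iv)|$ increases with $|v|$, because the zeros are real. Using~\eqref{eq:Psibound} with $v\ge1$ gives the bound on the type, and using it with $v=(1+\rho)^{-3}$ gives (i).

For any decreasing $k\ge0$ we have $\int_{t_1}^\infty k\,dn\le\sum_jk(t_j)\le\int_0^\infty k\,dn$. By~\eqref{eq:Psi}, $\int_0^\infty t^{-2}dn=\lim_{s\downarrow0}\Psi(s)/s^2=1/8$. By~\eqref{eq:phi}, $n'(t)\sim t^2/(2\pi^2\rho)$ when $t/\rho\to0$. This gives the asymptotics of $t_1$ and shows that $\int_0^{t_1}t^{-2}dn=O(t_1/\rho)\to0$, proving (ii).

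For (iii), take $k(t)=\ln(1+\tau^2/t^2)$. Since $n(t_1)=1$, Jensen's inequality gives $\int_0^{t_1}k\,dn\le\ln(1+\tau^2/8)$. Thus $\ln M(i\tau)\ge\Psi(\tau)-\ln(1+\tau^2/8)$, which is (iii) by~\eqref{eq:Psi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $m=\lambda+\mu$, $d=\sqrt{2L}/\pi$ and $r=\sqrt\lambda-d$, so that $\lambda_\eps=r^2$. Since $c<\pi^2/2$, we have $r=\Omega(\sqrt L)$. Note also that $\sqrt m-r\ge d$.

\paragraph{The lower bound.}
Let $(Y,a,b)$ be an $\eps$-certificate. Apply Lemma~\ref{lem:sim} with $D=(1-\delta)d$. It covers every $x\ge r'=r+3\delta d$, and $\eps\|\nu_x\|=o(1)$ because $2N=(1-\delta)^2L$. We have
\[
\KL(W_x\|Y)-\KL(W_x\|\Poi_{x^2})=\sum_yW_x(y)\ln\frac{\Poi_{x^2}(y)}{Y(y)}
=\int\big[\KL(\Poi_z\|Y)-\KL(\Poi_z\|\Poi_{x^2})\big]\nu_x(dz).
\]
Fubini's theorem applies because $-\ln Y$ and $-\ln\Poi_{x^2}$ are non-negative and their Poisson transforms grow polynomially on $[\lambda,\infty)$. Substitute $\KL(\Poi_z\|Y)=az+b-\Delta(z)$. The measure $\nu_x$ has total mass $1$ and the same mean as $W_x$, so Lemma~\ref{lem:sim} gives
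\[
\KL(W_x\|Y)\le a(x+1)^2+b+o(1)\qquad(x\ge r').
\]
The error is uniform in $x$ and in the certificate.

Let $m'=(\sqrt m-1)^2$, and let $V$ attain the maximum in Lemma~\ref{lem:J}(i) for $(r',m')$. Given $V$, draw $W$ from $W_V$. Since $\E[(V+1)^2]\le m$ and $a\ge0$,
\[
I(V;W)\le\E\,\KL(W_V\|Y)\le am+b+o(1).
\]
On the other hand, \eqref{eq:info} and Lemma~\ref{lem:sim}(d) give $I(V;W)\ge J(r',m')-o(1)$. By Lemma~\ref{lem:J}(ii), $J(r',m')\ge J(r,m)+\ln(1-3\delta-1/d)$. As $\delta$ is arbitrary, $U(\lambda,\mu,\eps)\ge J(r,m)-o(1)$.

\paragraph{The upper bound.}
Let $\sigma=\sqrt{8L}$, take $M$ from Lemma~\ref{lem:M} with $\rho=(1+\delta)\sigma$, and set
\[
\Gamma(t)=M((1+\delta)t)\sinc^4t.
\]
For large $L$, its type is at most $(1+\delta)^2d+4\le R:=(1+3\delta)d$. By Lemma~\ref{lem:M}(i), $\int_{|t|>\sigma}|\Gamma|\le L^{O(1)}e^{-(1+\delta)^2L}=o(\eps)$.

Moreover, $|\Gamma(t)|\le e^{-(1+\delta)t^2/8}$ on $[-\sigma,\sigma]$ for large $L$. When $(1+\delta)|t|\le t_1$, this follows from $0\le\Gamma(t)\le\exp(-(1+\delta)^2t^2\sum_jt_j^{-2})$ and Lemma~\ref{lem:M}(ii). Otherwise $t^2=\Omega(L^{1/3})$, so the spare factor $e^{-\delta(1+\delta)t^2/8}$ absorbs the polynomial factor in Lemma~\ref{lem:M}(i). Lemma~\ref{lem:PW} thus gives an $(O(1),R,o(\eps))$-kernel $K$.

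We next check that $K$ can be normalized. On $[-1,1]$ we have $\Gamma=\Omega(1)$, since $M(t)\ge1-t^2/8$ for $|t|\le t_1$. The negative part of $\Gamma$ is supported where $(1+\delta)|t|>t_1$ and has integral $o(1)$. Hence $K(0)=\Omega(1)$. The Fourier transform of $\sinc^4$ is positive on $(-4,4)$ and zero elsewhere, so also $\int K=\Omega(1)$.

Let $r_1=\sqrt\lambda-R$, with $\delta$ small enough that $r_1=\Omega(\sqrt L)$. Apply Lemma~\ref{lem:corr}(a) to $K/K(0)$, and Lemma~\ref{lem:corr}(b) to $K/\int K$ and $r_1$. With $\beta=L^{-1/4}$, the correction $f=f_1+\beta f_2$ meets the hypothesis of~\eqref{eq:cert} for large $L$, and
\[
f(y)=-\beta(r_1-\sqrt y)_++O(\beta)+O(1/(1+y)).
\]
Let $a$ be the minimizer for $J(r_1,m)$. By Lemma~\ref{lem:J}(i), $a\le1/(\lambda-r_1^2)\le1/(2r_1R)$. Hence
\[
Z_0:=\int_{r_1}^\infty e^{-au^2}du\ge Re^{-a\lambda}\ge Re^{-ar_1^2-1}.
\]
For $y\ge r_1^2$ we have $f(y)=o(1)$, so these terms contribute to $Z$ at most
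\[
\frac{1+o(1)}{\sqrt{2\pi e}}\Big(\frac{e^{-ar_1^2}}{r_1}+2Z_0\Big)=(1+o(1))\sqrt{\frac2{\pi e}}\,Z_0.
\]
For $y<r_1^2$ we have $a(r_1^2-y)\le(r_1-\sqrt y)/R$. As $\beta R\to\infty$, this gives
\[
f(y)-ay\le-ar_1^2-\beta(r_1-\sqrt y)/2+O(1).
\]
The weights $w_y$ with $\sqrt y$ in any unit interval sum to $O(1)$. These terms therefore contribute $O(e^{-ar_1^2}/\beta)=o(Z_0)$. By~\eqref{eq:cert} and Lemma~\ref{lem:J}(ii),
\[
U(\lambda,\mu,\eps)\le J(r_1,m)+o(1)\le J(r,m)+\ln(1+3\delta)+o(1).
\]
As $\delta$ is arbitrary, we have shown that $U(\lambda,\mu,\eps)=J(r,m)+o(1)$.

\paragraph{Identification with the capacity.}
Apply this estimate with dark current $r^2$ and gap $e^{-\sqrt L}$, which is allowed since $r^2=\Omega(L)$. By Lemmas~\ref{lem:dual} and~\ref{lem:J}(ii),
\[
C(r^2,m-r^2)\le J\big(r-\sqrt2L^{1/4}/\pi,\ m\big)+o(1)=J(r,m)+o(1).
\]
The reverse inequality is~\eqref{eq:Clower}.\qed

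\subsection{Proof of Theorem~\ref{thm:blowup}}

We may assume $\lambda_0\le1$. Put $m=\lambda+\mu$ and $B=\lambda\Phi(L/\lambda)$. The properties of $\Phi$ give $B=\Omega(L)$ and $B=O(L^2)$. They also show that $t\Phi'(t)/\Phi(t)$ is bounded on $[c',\infty)$ for each $c'>\pi^2/2$. So for small $\delta$, changing $L$ and $\lambda$ by factors $1+O(\delta)$ changes $B$ by a factor $1+O(\delta)$.

\paragraph{The upper bound.}
Let $\rho=2\pi(1-\delta)\sqrt\lambda$, and choose $\theta$ with $(\rho/2\pi)^2\Lambda(\theta)=(1+\delta)L$. Set $\tau=\rho\cot\theta$ and $\sigma=\rho/\sin\theta$. Then
\[
B':=\sigma^2/8-(1+\delta)L=(\rho/2\pi)^2\Phi(\Lambda(\theta))=(1+O(\delta))B,
\]
and in particular $\sigma^2=O(B)$. With $M$ from Lemma~\ref{lem:M}, define
\[
\Gamma(t)=\frac{M(\sqrt{t^2-\tau^2})}{M(i\tau)}\sinc^4\Big(\frac{\delta\sqrt{\lambda_0}\,t}4\Big).
\]
This is entire of type at most $\sqrt\lambda$. We bound the numerator by Lemma~\ref{lem:M}(i) when $|t|\ge\tau$, and by $M(iv)\le e^{v^2/8}$ when $|t|<\tau$. We bound the denominator by Lemma~\ref{lem:M}(iii). Since $\sigma^2=\rho^2+\tau^2$, the result is
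\[
|\Gamma(t)|\le L^{O(1)}(1+|t|)^{-3}\exp\big(B'-\min(t^2,\sigma^2)/8\big)\qquad(t\in\R).
\]
Lemma~\ref{lem:PW} gives an $(A,\sqrt\lambda,o(\eps))$-kernel $K$ with $A=L^{O(1)}e^{B'+\delta\sigma^2/8}=e^{(1+O(\delta))B}$.

The quotient in $\Gamma$ equals $\prod_j(1-t^2/(t_j^2+\tau^2))$. It is positive on $[-\tau,\tau]$ and at least $7/8$ on $[-1,1]$. Also $\int_{|t|>\tau}|\Gamma|=o(1)$, since $B'-\tau^2/8=\rho^2/8-(1+\delta)L=-\Omega(L)$. Hence $K(0)=\Omega(1)$. Apply Lemma~\ref{lem:corr}(a) to $K/K(0)$, and then~\eqref{eq:cert} with $f=f_1$ and $a=1/(1+m)$. This gives $U(\lambda,\mu,\eps)=O(A+\ln(2+m))=O(A+L)$, as required.

\paragraph{The lower bound.}
Let $(Y,a,b)$ be an $\eps$-certificate with value $U_0=am+b$. We may assume $U_0\le e^B$. Note that $0\le a\lambda+b\le U_0$. The function $F=\cP(-\ln Y)$ is finite on $[\lambda,\infty)$, and $e^zF(z)$ has non-negative Taylor coefficients, so $F$ is entire. Extending $\Delta$ to $z\ge0$ by~\eqref{eq:gap}, we have
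\begin{equation}\label{eq:F}
F(z)=az+b-\Delta(z)+H(\Poi_z),\qquad 0\le H(\Poi_z)\le1+\ln(1+z).
\end{equation}
Cauchy--Schwarz gives $F(\lambda+1)^2\le e^{1/\lambda}F(\lambda)F(\lambda+2+1/\lambda)$. By~\eqref{eq:F}, this implies $(a-1)_+^2=O((U_0+L)(U_0+L+a))$, so $a=O(U_0+L)$. Put
\[
T=\max\Big(U_0+L,\ \max_{[0,\lambda]}F\Big).
\]
Since $e^zF(z)$ is increasing, $T\le e^\lambda(U_0+L)$, and so $\ln T=O(L^2)$. We will show first that $T$ is large, and then that $U_0$ is almost as large as $T$.

The function $\Delta(z)+z\ln z=(a+1)z+b-F(z)+\cP(\ln y!)(z)$ is entire. For $f\ge0$ we have $|\cP f(z)|\le e^{|z|-\re z}\cP f(|z|)$, so its modulus is at most $L^{O(1)}T(1+|z|)^2e^{|z|-\re z}$. Consequently
\[
G(z):=-z\Delta''(z)=1-z\,(\Delta(z)+z\ln z)''
\]
is entire with $G(0)=1$, and Cauchy's estimate gives
\begin{equation}\label{eq:Gbig}
|G(z)|\le L^{O(1)}T(1+|z|)^3e^{|z|-\re z}\qquad(z\in\mathbb C).
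\end{equation}

Now let $z\ge\lambda$. On the disc of radius $\lambda_0/2$ about $z$, the function $\Delta$ is analytic and bounded by $T_z=L^{O(1)}T(1+z)^2$. Its Taylor polynomial of degree $k=\lceil\log_2(T_z/\eps)\rceil$ approximates it within $\eps$ on $[z,z+\lambda_0/4]$, and so is bounded by $2\eps$ there. Markov's inequality for polynomials gives $|\Delta'(z)|+|\Delta''(z)|=O(k^4\eps)$. Thus
\begin{equation}\label{eq:Gsmall}
|\Delta'(\lambda)|\le L^{O(1)}\eps,\qquad|G(z)|\le L^{O(1)}\eps(1+z)^3\quad(z\ge\lambda).
\end{equation}

Since $L>\pi^2\lambda/2$, we can choose $\theta\in(0,\pi/2)$ with $\pi^2\lambda/(2\sin^2\theta)=L+\ln T$. Consider
\[
\zeta(s)=\lambda(s^2-\cot^2\theta)\arctan^2(1/s),\qquad\re s>0.
\]
By~\eqref{eq:phi}, $\zeta(it)\in[\lambda,\infty)$ for $|t|>1$, while $|\zeta(it)|-\re\zeta(it)=\frac{\pi^2\lambda}2(t^2+\cot^2\theta)$ for $|t|<1$. So~\eqref{eq:Gbig} and~\eqref{eq:Gsmall} give
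\[
\ln|G(\zeta(it))|\le-L+\tfrac{\pi^2\lambda}2(1+2\cot^2\theta+t^2)\mathbf 1_{|t|<1}+3\ln(1+|\zeta(it)|)+O(\ln L).
\]
The subharmonic function $\ln|G(\zeta(s))|$ is bounded above away from $\pm i$, and grows at most like $\ln^2|s\mp i|$ near those points. By the Phragm\'en--Lindel\"of principle, it is dominated by the Poisson integral of the right-hand side.

The term $\ln(1+|\zeta(it)|)$ integrates to $O(\ln L)$ against every $\omega_p$. Indeed, $|\zeta(it)|$ is at most $\lambda/\sin^2\theta=O(L^2)$ times $\max(1,t^2)|\arctan(1/(it))|^2$. The latter is bounded except for squared-logarithmic singularities at $\pm1$, and the density of $\omega_p$ is at most $1/(2\pi|t|)$. Hence, for $p>0$,
\[
\ln|G(\zeta(p))|\le-L+\pi\lambda\big[(1+2\cot^2\theta-p^2)\arctan(1/p)+p\big]+O(\ln L).
\]
The bracket equals $\Lambda(\theta)/\pi$ at $p=\cot\theta$. Its derivative is $-2p\arctan(1/p)+2(p^2-\cot^2\theta)/(1+p^2)$, which is negative because $\arctan(1/p)\ge p/(1+p^2)$. As $p$ runs over $[\cot\theta,\infty)$, the values $\zeta(p)$ cover $[0,\lambda)$. Therefore
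\[
0=\ln G(0)\le\max_{[0,\lambda]}\ln|G|\le\lambda\Lambda(\theta)-L+O(\ln L)=\ln T-\lambda\Phi(\Lambda(\theta))+O(\ln L).
\]
In particular $\lambda\Lambda(\theta)\ge L-O(\ln L)$, so $\lambda\Phi(\Lambda(\theta))\ge(1-o(1))B$. It follows that
\begin{equation}\label{eq:T}
1\le\max_{[0,\lambda]}|G|\le Te^{-(1-o(1))B}.
\end{equation}

Finally, for $0<z\le\lambda$, Taylor's formula reads
\[
\Delta(z)=\Delta(\lambda)+\Delta'(\lambda)(z-\lambda)-\int_z^\lambda(1-z/t)\,G(t)\,dt.
\]
This is $o(T)$ by~\eqref{eq:Gsmall} and~\eqref{eq:T}. By~\eqref{eq:F}, $F\le U_0+L+o(T)$ on $[0,\lambda]$, and so $T\le U_0+L+o(T)$. Together with~\eqref{eq:T}, this gives $U_0\ge e^{(1-o(1))B}$.\qed

\section{Comparison between bounds}\label{sec:comp}

With $m=\lambda+\mu$, the bound of~\cite[Theorem~1]{CR21} has the form
\[
\ln\Big(\delta_\lambda+\frac{(1-q)^{-1/2}-1}{\sqrt{2e}}\Big)-m\ln q,
\]
where $0<\delta_\lambda\le1$ and $1/(1-q)=2m+O(1)$. As $\lambda\to\infty$, it equals $\frac12\ln m+o(1)=J(0,m)+o(1)$. In the language of Theorem~\ref{thm:main}, it behaves as if the whole dark current were available to the sender.

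Let $\eps_\lambda=\sup_{z\ge\lambda}\Delta_\lambda(z)$ be the maximum of the gap~\eqref{eq:CRgap}. The standard estimates $\frac z{z+1}\le ze^zE_1(z)\le\frac{z+1}{z+2}$ (see~\cite[5.1.14 and 5.1.19]{AS65}) give
\[
\frac{e^{-\lambda-2}}{(\lambda+2)(\lambda+3)}\le\Delta_\lambda(\lambda+2)\le\eps_\lambda\le e^{-\lambda}.
\]
So $\ln(1/\eps_\lambda)\sim\lambda$, and the effective dark current at this gap is $((1-\sqrt2/\pi)^2+o(1))\lambda$. The best certificate with the same maximum gap as in~\cite{CR21} thus accounts for about $30.2\%$ of the dark current.

\begin{cor}\label{cor:comp}\leavevmode
\begin{enumerate}
\item[(a)] If $\lambda\to\infty$ and $\mu=o(\lambda)$, then the bound of~\cite{CR21} exceeds $U(\lambda,\mu,\eps_\lambda)$ by $-J(1-\sqrt2/\pi,1)+o(1)$. Numerically, this constant is about $0.675$.
\item[(b)] Along any sequence with $\eps\to0$ that satisfies the hypotheses of Theorem~\ref{thm:main}, we have $U(\lambda,\mu,\eps)-C(\lambda,\mu)\to0$ if and only if $\mu/\sqrt{\lambda\ln(1/\eps)}\to\infty$.
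\item[(c)] For every fixed $\lambda_0>0$, as $\eps\to0$,
\[
\inf_{\lambda\ge\lambda_0,\ \mu\ge0}U(\lambda,\mu,\eps)=\frac12\ln\frac{2\ln(1/\eps)}{\pi^2}+o(1).
\]
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}, the scaling identity $J(r,m)=\frac12\ln m+J(r/\sqrt m,1)$, and Lemma~\ref{lem:J}(ii).

For (b), keep the notation $d,r$ from the proof of Theorem~\ref{thm:main}, and let $s=\sqrt m-\sqrt\lambda$. By~\eqref{eq:Clower} and Lemma~\ref{lem:J}(ii), $U-C\le\ln(1+d/s)+o(1)$. On the other hand, $C(\lambda,\mu)\le U(\lambda,\mu,\eps^{1/4})=J(r+d/2,m)+o(1)$, so Lemma~\ref{lem:J}(iii) gives $U-C\ge d/(8(s+d))-o(1)$. Thus $U-C\to0$ if and only if $s/d\to\infty$. Since $\mu=2s\sqrt\lambda+s^2$ and $d\le\sqrt\lambda$, we have $2s/d\le\mu/(d\sqrt\lambda)\le2s/d+(s/d)^2$, and (b) follows.

For (c), fix $0<c_1<\pi^2/2<c_2$. Note that $U$ is non-decreasing in $\mu$ and non-increasing in $\eps$. If $L\ge c_2\lambda$, then Theorem~\ref{thm:blowup} with $\mu=0$ gives $U\ge e^{\Omega(L)}$. Otherwise, Theorem~\ref{thm:main} applies with $L$ replaced by $c_1L/c_2$. Lemma~\ref{lem:J}(ii) gives $J(r,m)\ge\ln(\sqrt m-r)$, so
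\[
U\ge\frac12\ln\frac{2c_1L}{\pi^2c_2}-o(1).
\]
Conversely, Theorem~\ref{thm:main} with $\lambda=L/c_1$ and $\mu=0$ gives $U\le\frac12\ln(L/c_1)+o(1)$. Let $c_1$ and $c_2$ tend to $\pi^2/2$.
\end{proof}

This answers the two questions from the introduction. By (c), driving the maximum KL-gap to zero drives the resulting bound to infinity, uniformly over $\lambda\ge\lambda_0$ and even at $\mu=0$, where the capacity is zero. By (b), as $\lambda\to\infty$, no distribution with maximum gap at most $\eps_\lambda$ is asymptotically tight unless $\mu/\lambda\to\infty$. An asymptotically tight bound for $\mu=O(\lambda)$ requires a maximum gap of at least $e^{-o(\mu^2/\lambda)-O(1)}$.

\end{document}
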